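# Nested Solutions for 1-Min-Sum Clustering with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

When outliers are priced by a penalty, raising the price may expel objects that were clustered before. We ask how much is lost by insisting on a single ranking of the objects, from which a cluster is obtained at every price by choosing where to cut.

In the penalized 1-min-sum problem of Hassin and Or, a cluster costs the total weight of its edges plus the penalties of the vertices outside it. Let all penalties be multiplied by a common factor $\lambda>0$. An ordering of the vertices is a *$\rho$-ranking* if, for every $\lambda$, one of its prefixes costs at most $\rho$ times the optimum.

For metric weights and uniform penalties we prove that a $\varphi$-ranking always exists, where $\varphi=(1+\sqrt5)/2$ is the golden ratio. No smaller constant is possible, even on the line. In the same setting we give a deterministic polynomial time approximation scheme for the best ranking of a given instance. If either of the two assumptions is dropped, the best constant is 2.

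Keywords: Min sum clustering; outliers; nested solutions; approximation scheme

## 1 Introduction

### 1.1 Clustering with an unknown penalty

Consider a complete graph on a set $V$ of $n$ vertices, with nonnegative integer edge weights $w$ and penalties $p_v$. Write $w(C)$ for the total weight of the edges inside $C$, and $p(S)=\sum_{v\in S}p_v$. The penalized 1-min-sum problem (PMS) of Hassin and Or [9] asks for a cluster $C$ minimizing $w(C)+p(V\setminus C)$. The vertices outside $C$ are the outliers.

This objective requires an exchange rate between distances and penalties, and the data rarely supplies one. We therefore treat the rate as a parameter $\lambda>0$, and set
$$F_\lambda(C)=w(C)+\lambda\,p(V\setminus C),\qquad \mathrm{opt}(\lambda)=\min_{C\subseteq V}F_\lambda(C).$$
One would like the cluster to grow with $\lambda$, so that each vertex has a critical rate that measures how much of an outlier it is. Optimal clusters do not behave this way. A small tight group may be optimal at a low rate, and a distant group, larger and looser, at a high one.

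A *ranking* is an ordering of $V$. It is a *$\rho$-ranking* if for every $\lambda>0$ it has a prefix $K$, possibly empty, with $F_\lambda(K)\le\rho\cdot\mathrm{opt}(\lambda)$. Its *ratio* is the least such $\rho\ge1$. If $K$ and $K'$ are cheapest prefixes at $\lambda<\lambda'$, then adding their optimality inequalities gives $(\lambda'-\lambda)\big(p(K')-p(K)\big)\ge0$. Thus, with positive penalties, cheapest prefixes do grow with $\lambda$. Our question is which ratio can be guaranteed.

### 1.2 Related work

For a single value of $\lambda$, Hassin and Or [9] give a primal-dual 2-approximation for PMS. They also give a randomized approximation scheme when $w$ is a metric and the penalties have bounded ratio. Approximation schemes for metric min-sum clustering with a fixed number of clusters and no penalties are due to Indyk [10], Fernandez de la Vega et al. [7], and recently Karthik et al. [11]. Banerjee, Ostrovsky and Rabani [2] allow a small fraction of outliers.

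Solutions that are nested in the number of centers or in a budget have been studied for $k$-median [14, 4, 13], $k$-center [12], prize-collecting Steiner trees [6], and general maximization problems [3]. The usual tool is to combine solutions of geometrically growing size or cost.

The closest work that we know of is by Sairam, Yalam and Veldt [15]. They introduce approximation algorithms whose deleted sets are nested as a node deletion penalty varies. They obtain a nested 3-approximation for edge-colored clustering, by way of a vertex cover problem in 3-uniform hypergraphs. PMS is also a covering problem with three variables per constraint [9]. However, Theorem 2.2 below shows that an argument using only this covering structure cannot give a ratio below 2.

### 1.3 Our contribution

Our main result is that for metric $w$ and uniform penalties, the best ratio that can be guaranteed is exactly the golden ratio $\varphi\approx1.618$. The ranking that attains it starts with a set $A$ minimizing
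$$\frac{w(A)}{|A|-n/\varphi^2}\qquad\text{over } |A|>n/\varphi^2,$$
and sorts the other vertices by their total distance from $A$. Sorting by distance from a representative of the cluster appears in [10, 7, 9], where the representative is chosen for one optimal solution. Here one set serves all penalties, although much of it may lie outside the optimal cluster.

In the same setting we give a deterministic PTAS for the best ranking of a given instance. In particular, a $(\varphi+\epsilon)$-ranking can be found in polynomial time for every fixed $\epsilon>0$.

Both assumptions are needed. With general weights and uniform penalties, or with metric weights and general penalties, no ratio below 2 can be guaranteed. All our lower bounds hold regardless of running time.

Section 2 contains the lower bounds. Section 3 shows, by a standard primal-dual argument, that the bound 2 is attained. Section 4 proves the golden ratio bound, and Section 5 gives the PTAS. Throughout, a metric may assign distance 0 to distinct vertices.

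## 2 Lower bounds

Let $b=\varphi^{-2}\approx0.382$. We often use the identities
$$1-b=1/\varphi,\qquad 1-2b=\varphi^{-3},\qquad \varphi-1/\varphi=1,\qquad \varphi+\varphi^2=\varphi^3.$$

**Theorem 2.1** *For every $\rho<\varphi$ there is a set of points on the line, with uniform penalties, that has no $\rho$-ranking.*

**Proof:** Let all penalties be 1 and let $M=n^4$. Let $X=\{-1,\dots,-\lfloor bn\rfloor\}$, and let $Y$ consist of the points $M^4+jM^2$ for $j=1,\dots,n-|X|$. The clusters $X$ and $Y$ show that
$$\mathrm{opt}(M)\le n^3+M|Y|,\qquad \mathrm{opt}(M^3)\le n^3M^2+M^3|X|.$$

Suppose that a ranking starts in $Y$. Every prefix with at least two points weighs at least $M^2$. Hence at $\lambda=M$ every prefix costs at least $M(n-1)$, and the ratio is at least $1/(1-b)-o(1)=\varphi-o(1)$.

Suppose that it starts in $X$. Every prefix meeting $Y$ weighs at least $M^4$. Hence at $\lambda=M^3$ every prefix costs at least $M^3|Y|$, and the ratio is at least $(1-b)/b-o(1)=\varphi-o(1)$. ∎

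**Theorem 2.2** *For every integer $d\ge1$ there are instances of each of the following kinds in which every ranking has ratio at least $2-O(2^{-d})$:*

*(a) $w$ is a metric, and the largest penalty is $2^{O(d^2)}$ times the smallest;*

*(b) the penalties are uniform.*

**Proof:** Let $D=2^d$ and $M=D^3$. Set $\mu_j=D/2^j$ for $1\le j\le d$ and $\mu_{d+1}=D+1$, so that $\sum_j\mu_j=2D$. Let $S_j=\mu_1+\dots+\mu_j$ and $n_j=M^{3(d+1-j)}$.

In both instances $V$ is the disjoint union of $Q,L_1,\dots,L_{d+1}$, and only edges between $Q$ and the groups $L_j$ have nonzero weight.

- In (a), let $Z=n_1$. The set $Q$ is one vertex with penalty $DZ$. The group $L_j$ has $n_j$ vertices, each with penalty $\mu_jZ/n_j$ and at distance 1 from $Q$.
- In (b), let $Z=1$ and let all penalties be 1. Here $|Q|=D$, $|L_j|=\mu_j$, and each edge between $Q$ and $L_j$ weighs $n_j$.

At $\lambda_j=n_j/(M^2Z)$ we measure cost in units of $n_j/M^2$. Omitting $Q$ then costs $D$ units, and omitting $L_i$ costs $\mu_i$ units. So the optimum is at most $D$. For $j\le d$ it is also at most $S_j+2/D$: omit $L_1,\dots,L_j$, and note that the remaining weight is at most $2D^2n_{j+1}$. On the other hand, a set containing a vertex of $Q$ and at least a $1/M$ fraction of some $L_i$ with $i\le j$ weighs at least $n_j/M$. This is $M\ge2D$ units.

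Fix a ranking, and let $r$ be its first vertex from $Q$. Call $L_j$ *early* if at least a $1/M$ fraction of it precedes $r$.

If no group is early, consider $\lambda_{d+1}$. A prefix containing at least a $1/M$ fraction of some group also contains $r$, and costs at least $2D$. Any other prefix pays at least $2D(1-1/M)$ in penalties. The ratio is therefore at least $2-2/M$.

Otherwise let $j$ be the least index of an early group, and consider $\lambda_j$. A prefix containing $r$ costs at least $2D$. A prefix without $r$ pays at least $(1-1/M)(D+S_{j-1})$. For $j\le d$ we have $D+S_{j-1}=2S_j\ge D$, and for $j=d+1$ we have $D+S_{j-1}=2D-1$. In both cases the ratio is at least $2-O(1/D)$. ∎

## 3 2-ranking for PMS

This section is included to show that the constant 2 in Theorem 2.2 is tight, and we claim no novelty for it. Algorithm PR in Figure 1 uses Clarkson's selection rule for vertex cover [5]. The analysis is the charging argument of [9, Claim 3.1].

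> **PR**
> **input** $V,w,p$.
> **output** A ranking.
> **begin**
> $C:=V$, and $y_v:=p_v$, $t_v:=\infty$ for every $v\in V$.
> **while** $w(C)>0$
> &emsp;Choose $v\in C$ minimizing $y_v/\sum_{u\in C}w(u,v)$, among those with a positive denominator.
> &emsp;Set $t_v$ to this ratio, and delete $v$ from $C$.
> &emsp;$y_u:=y_u-t_vw(u,v)$ for every $u\in C$.
> **end while**
> **return** $V$ in nonincreasing order of $t_v$.
> **end** PR

Figure 1: Algorithm PR

**Claim 3.1** *Algorithm PR returns a 2-ranking.*

**Proof:** After $v$ is deleted and the update is made, every remaining $u$ satisfies $y_u\ge t_v\sum_{x\in C}w(u,x)$. Hence the $y_u$ stay nonnegative, and vertices are deleted in nondecreasing order of $t_v$.

Fix $\lambda$ and let $t=1/\lambda$. Consider the prefix $K=\{v:t_v>t\}$ and the values $z_{uv}=w(u,v)\min\{t,t_u,t_v\}$. Then $z_{uv}\le t\,w(u,v)$, with equality inside $K$. Also $\sum_uz_{uv}\le p_v$, with equality for $v\notin K$.

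For any cluster, each edge either lies inside it or meets an outlier. So the inequalities give $\sum_ez_e\le t\cdot\mathrm{opt}(\lambda)$. The equalities give $tF_\lambda(K)\le2\sum_ez_e$. ∎

## 4 $\varphi$-ranking for metric $w$ and uniform penalties

From now on $w$ is a metric and the penalties are uniform. We use the common penalty $p>0$ itself as the parameter, so that $F_p(C)=w(C)+p|V\setminus C|$. Both $F_p(C)$ and $\mathrm{opt}(p)$ are nondecreasing in $p$, and both become nonincreasing when divided by $p$.

Let $w(X,Y)=\sum_{x\in X}\sum_{y\in Y}w(x,y)$ and $w(v,Y)=w(\{v\},Y)$. As in [9], we use the summed triangle inequality
$$|Z|\,w(X,Y)\le|X|\,w(Y,Z)+|Y|\,w(X,Z).\tag{1}$$

The ranking is constructed in Figure 2. Its first step is an exhaustive search, and we defer the question of running time to Section 5.

> **GR**
> **input** $V,w$.
> **output** A ranking.
> **begin**
> Choose $A\subseteq V$ with $|A|>bn$ minimizing $q:=w(A)/(|A|-bn)$.
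> **return** the vertices of $A$ in any order, followed by the others in nondecreasing order of $w(v,A)$.
> **end** GR

Figure 2: Algorithm GR

Every $C\subseteq V$ satisfies $w(C)\ge q(|C|-bn)$. Equivalently, $F_q(C)\ge qn/\varphi$, with equality for $C=A$. Thus $A$ is optimal at penalty $q$, and
$$\mathrm{opt}(q)=qn/\varphi,\qquad w(v,A)\le q\ \ (v\in A),\qquad w(v,A)\ge q\ \ (v\notin A).\tag{2}$$
These statements also hold when $q=0$. Since $w(A)=q(|A|-bn)$, we further have
$$F_p(A)\le pn/\varphi\qquad\text{for } p\ge q.\tag{3}$$

**Lemma 4.1** *If $p\le\varphi q$, then one of the prefixes $\emptyset$ and $A$ costs at most $\varphi\cdot\mathrm{opt}(p)$.*

**Proof:** If $p\le q$, then $\mathrm{opt}(p)\ge(p/q)\,\mathrm{opt}(q)=F_p(\emptyset)/\varphi$. If $q\le p\le\varphi q$, then (3) gives $F_p(A)\le qn=\varphi\cdot\mathrm{opt}(q)\le\varphi\cdot\mathrm{opt}(p)$. ∎

Now fix $p>\varphi q$ and an optimal cluster $C^*$ at $p$. Partition $V$ into
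$$I=A\cap C^*,\qquad H=A\setminus C^*,\qquad N=C^*\setminus A,\qquad U=V\setminus(A\cup C^*).$$
We divide cardinalities by $n$ and costs by $pn$, and write:

- $a,h,m,u$ for the normalized sizes of $A,H,N,U$;
- $\mathrm{apx}$ and $\mathrm{opt}$ for the normalized costs of a cheapest prefix and of $C^*$;
- $s=a+u=1-m$, $\;e=a-b>0$, and $f=\min\{h,e\}$;
- $\gamma=\dfrac{w(I)+w(N)}{pn}$ and $R=\dfrac{w(N,A)}{p|A|}$;
- $\theta=q/p<1/\varphi$ and $t=\theta m/a$.

By (2), $w(N,A)\ge q|N|$. Also $m\le1/\varphi$ and $a\ge b$. Therefore
$$t\le R,\qquad \varphi t\le m/a,\qquad t\le1.\tag{4}$$
The edges of $A$ that meet $H$ weigh at most $q|H|$ by (2). They also weigh at most $w(A)=qen$. Hence
$$\frac{w(H)+w(H,I)}{pn}\le\theta f\le\frac f\varphi.\tag{5}$$

The next two lemmas bound both costs in terms of $R$.

**Lemma 4.2** *For every $\sigma\in[s,1]$, $\quad\mathrm{apx}\le\gamma+f/\varphi+\sigma R+u/\sigma$.*

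**Proof:** Let $r(v)=w(v,A)/|A|$ and $r(S)=\sum_{v\in S}r(v)$. By (1), $w(x,y)\le r(x)+r(y)$. Consider the prefix
$$K=A\cup\{v\notin A:\ r(v)\le p/(\sigma n)\},$$
and let $N'=N\cap K$ and $U'=U\cap K$. Apply the bound $r(x)+r(y)$ to the edges inside $U'$ and between $U'$ and $N'$, but not to those inside $N'$. This gives
$$\begin{aligned}w(K)&\le w(A)+w(N')+(|A|+|U'|)\,r(N')+(|A|+|N'|+|U'|)\,r(U')\\&\le w(A)+w(N)+\sigma n\,r(N')+n\,r(U').\end{aligned}$$

A vertex $v\in N\setminus N'$ pays the penalty $p<\sigma n\,r(v)$. A vertex $v\in U'$ contributes $n\,r(v)\le p/\sigma$, and a vertex of $U\setminus U'$ pays $p\le p/\sigma$. Consequently,
$$F_p(K)\le w(A)+w(N)+\sigma n\,r(N)+p|U|/\sigma.$$
Now divide by $pn$, and use (5) and $r(N)=pR$. ∎

**Lemma 4.3** $\quad\mathrm{opt}\ge\gamma+(a-h)R-tf+h+u.$

**Proof:** By (1), $|I|\,w(N,H)\le|N|\,w(H,I)+|H|\,w(N,I)$. Adding $|I|\,w(N,I)$ to both sides gives
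$$|I|\,w(N,A)\le|N|\,w(H,I)+|A|\,w(N,I).$$
Dividing by $pn|A|$ and using (5), we obtain $w(N,I)/(pn)\ge(a-h)R-tf$. The lemma follows, since $\mathrm{opt}=\gamma+w(N,I)/(pn)+h+u$. ∎

**Theorem 4.4** *For metric $w$ and uniform penalties, Algorithm GR returns a $\varphi$-ranking.*

**Proof:** By Lemma 4.1 it suffices to prove $\mathrm{apx}\le\varphi\cdot\mathrm{opt}$ for the fixed $p>\varphi q$. By (3), $\mathrm{apx}\le1/\varphi=\varphi b$, so we may assume $\mathrm{opt}<b$.

If $R\ge1$, then Lemma 4.3 and $t\le1$ give $\mathrm{opt}\ge a-f\ge b$. Hence $R<1$, and
$$(a-h)R+h\ \ge\ aR+f(1-R)\ =\ bR+(e-f)R+f.$$
Lemma 4.3 now yields
$$\mathrm{opt}\ge\gamma+bR+u+(e-f)R+f(1-t).\tag{6}$$
All terms on the right are nonnegative, so
$$bR+u<b.\tag{7}$$

Multiply (6) by $\varphi$ and subtract the bound of Lemma 4.2. For every $\sigma\in[s,1]$ we get $\varphi\cdot\mathrm{opt}-\mathrm{apx}\ge\Delta(\sigma)$, where
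$$\Delta(\sigma)=\Big(\frac1\varphi-\sigma\Big)\Big(R-\frac{\varphi u}\sigma\Big)+\varphi(e-f)R+f(1-\varphi t).$$
It remains to find $\sigma\in[s,1]$ with $\Delta(\sigma)\ge0$. Note that $1/\varphi-s=m-b$.

*Case 1: $m\ge b$ and $\varphi t\le1$.* Here $s\le1/\varphi$, so we may take $\sigma=1/\varphi$. The first term of $\Delta$ vanishes, and the other two are nonnegative.

*Case 2: $m\ge b$ and $\varphi t>1$.* Take $\sigma=s$ and let $x=m-b$, so that $0\le x\le1-2b$. By (4), $R>1/\varphi$, and then (7) gives $u<b^2$. Since $s\ge b+u$,
$$R-\frac{\varphi u}s>\frac1\varphi-\frac{\varphi b}{1+b}=0.170\ldots>\frac16.$$
On the other hand, $m-a=x-e$, and (4) gives
$$f(\varphi t-1)\le\frac{e(x-e)}a\le\frac{x^2}{4b}\le\frac{1-2b}{4b}\,x=(0.154\ldots)\,x\le\frac x6.$$
Therefore $\Delta(s)\ge x/6-x/6=0$.

*Case 3: $m<b$.* Take $\sigma=s$. Let $y=b-m>0$ and $z=\varphi^{-3}-u$. From $m=1-b-e-u$ we get $e=y+z$. By (4),
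$$1-\varphi t\ge\frac{a-m}a\ge a-m=e+y.$$
By (7), $R<1-\varphi^2u$, and hence $R-\varphi u/s\le R-\varphi u<\varphi^3z$. Using $0\le f\le e$, we obtain
$$\Delta(s)\ \ge\ e\min\{\varphi R,\ e+y\}-y\min\{R,\ \varphi^3z\}.$$
If $z\le0$, this is nonnegative. If $z>0$, then $y<e$, so $yR\le e\varphi R$. Moreover,
$$\varphi^3yz\le5yz\le(y+z)(2y+z)=e(e+y).$$
So again $\Delta(s)\ge0$. ∎

Together with Theorem 2.1, this shows that $\varphi$ is the exact constant.

## 5 PTAS for the best ranking

We keep the assumptions of Section 4. Let $\rho^*\le\varphi$ be the least ratio of a ranking of the given instance. Write
$$c_p(K)=\frac{F_p(K)}{pn},\qquad o(p)=\frac{\mathrm{opt}(p)}{pn}.$$

We treat two ranges of $p$ separately. While $o(p)$ is bounded away from zero, a constant number of penalties represents the whole range, and additive errors are harmless. Once $o(p)$ is small there are few outliers, and the objective is almost linear.

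For the first range we use the weak regularity lemma of Frieze and Kannan [8], made deterministic by the cut-norm algorithm of Alon and Naor [1].

**Lemma 5.1** [8, 1] *Fix $\xi>0$. Given a matrix $W\in[0,1]^{V\times V}$, one can compute in deterministic polynomial time a partition of $V$ into a number of parts bounded in terms of $\xi$, with the following property. If $S$ and $S'$ have equally many elements in each part, then $\sum_{u,v\in S}W_{uv}$ and $\sum_{u,v\in S'}W_{uv}$ differ by at most $\xi n^2$.*

**Lemma 5.2** *Fix an integer $l$ and $\eta\in(0,1)$. Given $p_1,\dots,p_l>0$, one can list in polynomial time chains $K_1\subseteq\dots\subseteq K_l$ with the following property. For every chain $K^*_1\subseteq\dots\subseteq K^*_l$ with $c_{p_j}(K^*_j)\le1$ for all $j$, some listed chain satisfies*
$$c_{p_j}(K_j)\le c_{p_j}(K_j^*)+(l+1)\eta\qquad\text{for all }j.$$

**Proof:** Let $r_j=2p_j/(\eta^2n)$. Some ball $B_j$ of radius $r_j$, centered at a vertex, contains all but at most $\eta n$ points of $K_j^*$. This is trivial if $|K^*_j|<\eta n$. Otherwise, since $w(K^*_j)\le p_jn$, some vertex $v$ has $w(v,K_j^*)\le2p_j/\eta$, and Markov's inequality applies. We try all $n^l$ choices of centers.

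For the correct choice, the sets $K'_j=K^*_j\cap B_j\cap\dots\cap B_l$ form a chain. Since $K^*_j\subseteq K^*_i$ for $i\ge j$, we have $|K^*_j\setminus K'_j|\le l\eta n$. Thus $c_{p_j}(K'_j)\le c_{p_j}(K^*_j)+l\eta$.

For each $j$, apply Lemma 5.1 with $\xi=\eta^3/2$ to the matrix that equals $w/(2r_j)$ on $B_j\times B_j$ and 0 elsewhere. Take the common refinement of these partitions and of the partitions $\{B_j,V\setminus B_j\}$. It has a bounded number of parts. Order each part arbitrarily, and list all chains whose members meet every part in an initial segment. There are polynomially many.

In one listed chain, each $K_j$ has as many elements in every part as $K'_j$. Then $K_j\subseteq B_j$, $|K_j|=|K'_j|$, and $w(K_j)\le w(K'_j)+r_j\xi n^2=w(K'_j)+\eta p_jn$. ∎

The next lemma handles the second range. Its linearization step is a variant of the exchange estimate in [9, Lemma 4.3 and Theorem 4.4]. All constants in the $O(\cdot)$ terms below are absolute.

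**Lemma 5.3** *Let $1\le\rho\le2$ and $\delta\le1/20$. Suppose that $F_{\bar p}(B)\le\rho\cdot\mathrm{opt}(\bar p)$ and $c_{\bar p}(B)\le\delta$. Consider a ranking that starts with $B$ and continues in nondecreasing order of $w(v,B)$. For every $p\ge\bar p$ it has a prefix of cost at most $(\rho+O(\delta))\,\mathrm{opt}(p)$.*

**Proof:** Let $p\ge\bar p$, and note that $w(B)\le2\,\mathrm{opt}(p)$. Define
$$L_p(K)=w(K,B)-w(B)+p|V\setminus K|.$$
Call $K$ *large* if it omits at most $3\delta n$ vertices. For a large $K$, put $X=B\setminus K$, $Y=K\setminus B$ and $J=B\cap K$. Expanding the definitions gives
$$F_p(K)-L_p(K)=w(X)+w(Y)-w(X,Y).$$
Since $B$ omits at most $\delta n$ vertices, $|X\cup Y|\le4\delta n$ and $|J|\ge(1-4\delta)n$. By (1),
$$|F_p(K)-L_p(K)|\le w(X\cup Y)\le\frac{|X\cup Y|}{|J|}\,w(X\cup Y,J)\le5\delta\big(w(B)+w(K)\big).\tag{8}$$

The minimum $\ell(p)$ of $L_p$ is attained at $D_p=\{v:w(v,B)\le p\}$. This set is large, because at most $2w(B)/p\le2\delta n$ vertices of $B$ lie outside it. An optimal cluster at $p$ is also large, because $o(p)\le\delta$. Applying (8) to these two sets gives
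$$\ell(p)=(1\pm O(\delta))\,\mathrm{opt}(p).$$

Now consider the large prefix $K=B\cup D_p$. We have
$$L_p(K)-\ell(p)=\sum_{v\in B}\big(w(v,B)-p\big)^+\le\sum_{v\in B}\big(w(v,B)-\bar p\big)^+\le L_{\bar p}(B)-\ell(\bar p).$$
Since $L_{\bar p}(B)=F_{\bar p}(B)$, the right side is at most $(\rho-1+O(\delta))\,\mathrm{opt}(\bar p)$. As $\mathrm{opt}(\bar p)\le\mathrm{opt}(p)$, it follows that $L_p(K)\le(\rho+O(\delta))\,\mathrm{opt}(p)$. Finally, (8) gives $(1-5\delta)F_p(K)\le L_p(K)+5\delta\,w(B)$, which proves the lemma. ∎

**Theorem 5.4** *For metric $w$, uniform penalties and every fixed $\epsilon>0$, a ranking of ratio at most $\rho^*+\epsilon\le\varphi+\epsilon$ can be computed in deterministic polynomial time.*

**Proof:** We obtain the ratio $\rho^*+O(\epsilon)$ for sufficiently small $\epsilon$, which is enough after rescaling $\epsilon$.

For $p\le1/n$, a set of positive weight is no cheaper than the empty set, since weights are integers. So $o(p)$, and the normalized cost of a cheapest prefix of any ranking, are constant on $(0,1/n]$. We therefore need only consider $p\ge1/n$.

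*Choosing the penalties.* Lemma 5.2 with $l=1$ gives, for any $p$, an estimate $\hat o(p)\le1$ with $o(p)\le\hat o(p)\le o(p)+\epsilon^2$. Compute it on the grid $(1+\epsilon)^i/n$, $i=0,1,\dots$, and stop at the first point $\bar p$ with $\hat o(\bar p)\le2\epsilon$. Since $o(p)\le w(V)/(pn)$, this takes polynomially many steps.

If $\bar p=1/n$, let $B$ be a largest class of coincident points. It is optimal at $\bar p$, and Lemma 5.3 with $\rho=1$ and $\delta=2\epsilon$ completes the proof. Otherwise, every grid point $p\le\bar p$ satisfies
$$o(p)\ge\frac{2\epsilon-\epsilon^2}{1+\epsilon}\ge\epsilon.$$

Let $p_1=1/n$. Given $p_j<\bar p$, let $p_{j+1}$ be the first later grid point that either equals $\bar p$ or has estimate at most $\hat o(p_j)-\epsilon^2$. The sequence ends with $p_l=\bar p$, where $l\le\epsilon^{-2}+2$. For $p_j\le p<p_{j+1}$, rounding $p$ down to the grid shows that
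$$o(p)\ge\frac{o(p_j)-2\epsilon^2}{1+\epsilon}\ge\frac{1-2\epsilon}{1+\epsilon}\,o(p_j).\tag{9}$$

*Choosing the chain.* Apply Lemma 5.2 to $p_1,\dots,p_l$ with $\eta=\epsilon^2/(l+1)$. Select the listed chain that minimizes $\max_jc_{p_j}(K_j)/\hat o(p_j)$.

The cheapest prefixes $K^*_j$ of an optimal ranking at $p_1,\dots,p_l$ form a chain, as noted in Section 1.1. They satisfy $c_{p_j}(K_j^*)\le\min\{1,\rho^*o(p_j)\}$. Since $o(p_j)\ge\epsilon$, the minimized quantity is at most $\rho^*+\epsilon$. Thus the selected chain satisfies
$$c_{p_j}(K_j)\le(\rho^*+\epsilon)(1+\epsilon)\,o(p_j)\qquad\text{for all }j.\tag{10}$$

*Completing the ranking.* Return a ranking that has $K_1,\dots,K_l$ as prefixes and continues in nondecreasing order of $w(v,K_l)$. For $p_j\le p<p_{j+1}$, (9) and (10) give
$$c_p(K_j)\le c_{p_j}(K_j)\le(\rho^*+O(\epsilon))\,o(p).$$
For $p\ge\bar p$, apply Lemma 5.3 with $B=K_l$, $\rho=(\rho^*+\epsilon)(1+\epsilon)\le2$ and $\delta=4\epsilon$. ∎

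## References

[1] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM Journal on Computing* **35** (2006), 787-803.

[2] S. Banerjee, R. Ostrovsky and Y. Rabani, "Min-sum clustering (with outliers)," *Proceedings of APPROX/RANDOM* (2021).

[3] A. Bernstein, Y. Disser and M. Groß, "General bounds for incremental maximization," arXiv:1705.10253 (2017).

[4] M. Chrobak, C. Kenyon, J. Noga and N.E. Young, "Incremental medians via online bidding," *Algorithmica* **50** (2008), 455-478.

[5] K.L. Clarkson, "A modification of the greedy algorithm for vertex cover," *Information Processing Letters* **16** (1983), 23-25.

[6] Y. Disser, S.M. Griesbach, M. Klimm and A. Lutz, "Bicriterial approximation for the incremental prize-collecting Steiner-tree problem," arXiv:2407.04447 (2024).

[7] W. Fernandez de la Vega, M. Karpinski, C. Kenyon and Y. Rabani, "Approximation schemes for clustering problems," *Proceedings of the 35th ACM STOC* (2003), 50-58.

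[8] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica* **19** (1999), 175-220.

[9] R. Hassin and E. Or, "Min sum clustering with penalties," *European Journal of Operational Research* **206** (2010), 547-554.

[10] P. Indyk, "A sublinear time approximation scheme for clustering in metric spaces," *Proceedings of the 40th IEEE FOCS* (1999), 154-159.

[11] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn and S. Zhou, "A fixed parameter sublinear time approximation scheme for metric min-sum clustering," arXiv:2610.15148 (2026).

[12] L. Kozma, "The price of incrementality in k-center clustering," arXiv:2606.08713 (2026).

[13] G. Lin, C. Nagarajan, R. Rajaraman and D.P. Williamson, "A general approach for incremental approximation and hierarchical clustering," *SIAM Journal on Computing* **39** (2010), 3633-3669.

[14] R.R. Mettu and C.G. Plaxton, "The online median problem," *SIAM Journal on Computing* **32** (2003), 816-832.

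[15] A. Sairam, S. Yalam and N. Veldt, "Edge-colored clustering with soft-penalized node deletions," arXiv:2611.41816 (2026).
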